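# A SAMPLE SIZE CUTOFF FOR UNIFORM CONVERGENCE OF ADAPTIVE IMPORTANCE SAMPLING WITH NORMAL TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many samples the unnormalized likelihood ratio estimator needs to approximate the Gaussian smoothing of a bounded function uniformly on a compact set of means. For every such set, in every dimension, the worst-case error in probability under the best adaptive sampling rule falls from nearly one to nearly zero at sample size $\exp(\Lambda+O(1+\sqrt\Lambda))$. Here $\Lambda$ is the minimax expected regret of universal coding. Independent sampling attains this threshold, and no choice of points and nonnegative weights improves on it. Boxes show that the order of the window is optimal, and that convergence in mean can require exponentially more samples. On a ball of fixed radius $R$ in dimension $d$, the threshold is $\exp((R+o(1))\sqrt d)$, although a sample size independent of $d$ suffices at any single point.

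## 1 INTRODUCTION

Let $\mathscr X\subset\mathbb R^d$ be nonempty and compact, and consider the function $g:\mathscr X\to\mathbb R$ defined by

$$g(x)=\int L(\xi)h_x(\xi)\,d\xi,\qquad h_x(\xi)=(2\pi)^{-d/2}e^{-|\xi-x|^2/2},\tag{1}$$

where $L$ is the bounded output of a simulation and $|\cdot|$ is the Euclidean norm. Any other fixed nonsingular covariance reduces to (1) by a linear change of variables. Objectives of this form arise when a noisy simulation is smoothed before it is optimized (Maggiar et al. 2018). A single sample estimates all values of $g$ through the sample average approximation (SAA)

$$\widehat g_N(x)=\frac1N\sum_{i=1}^N L(\xi_i)\frac{h_x(\xi_i)}{\phi_i(\xi_i)},\tag{2}$$

where $\xi_i$ is drawn from a density $\phi_i$ that may depend on the earlier draws.

Feng et al. (2018) showed that $\widehat g_N$ converges uniformly to $g$ under a pointwise law of large numbers and a Lipschitz condition. We ask how large $N$ must be before the uniform error is small, when the densities $\phi_i$ are chosen as well as possible.

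Uniform accuracy meets an obstacle that pointwise accuracy does not. Let $\bar h=\max_{x\in\mathscr X}h_x$. As a function of $x$, the $i$th term of (2) is a bump of height $|L(\xi_i)|\bar h(\xi_i)/(N\phi_i(\xi_i))$. A point $x$ fixed in advance may be far from every peak, but an optimizer can find one. The sampler must therefore avoid the points that produce high bumps, while still covering most of the mass of every $h_x$. We show that this conflict is governed by

$$\Lambda=\min_\phi\ \max_{x\in\mathscr X}\int h_x\log\frac{\bar h}{\phi}\,d\xi,\tag{3}$$

where the minimum is over probability densities.

The main result, stated in Section 2, is that about $e^\Lambda$ samples are necessary and sufficient in the worst case over $|L|\le1$. For fixed accuracy, the uncertainty in $\log N$ is of order $1+\sqrt\Lambda$, with constants independent of $d$ and $\mathscr X$. Section 3 proves the concentration inequality responsible for this cutoff. Section 4 gives lower and upper bounds for adaptive sampling and completes the proof. Section 5 locates the sample size within the window and treats convergence in mean. Section 6 works out the cases of balls and boxes.

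Finite-sample bounds for SAA with adaptive densities were obtained by Zhang and Li (2024). Under boundedness and calmness conditions, they prove that the probability of a given uniform error decays exponentially in $N$. Their bound does not identify the sample size at which the decay sets in. We know of no earlier matching bounds on that sample size.

### 1.1 Importance Sampling and Universal Coding

The closest result is that of Chatterjee and Diaconis (2018). For one target $h$ and independent draws from one density $\phi$, they show that about $\exp(\mathrm{KL}(h\|\phi))$ samples are necessary and sufficient, provided that the log likelihood ratio is concentrated. Cérou et al. (2022) build on this criterion to choose a density for the worst target in a class. Beh and Morio (2026) optimize the density for several expectations under quadratic and matrix-norm losses. In our problem the maximum over targets is taken after the sample is seen, the sampling may be adaptive, and concentration is a conclusion rather than a hypothesis.

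In universal coding, $\log(\bar h/\phi)$ is called the regret of $\phi$, and (3) is the minimax expected regret; see Barron et al. (1998). It lies between two better-known quantities:

$$\min_\phi\max_{x\in\mathscr X}\mathrm{KL}(h_x\|\phi)\ \le\ \Lambda\ \le\ \log S,\qquad S=\int\bar h\,d\xi.$$

The left side is the minimax redundancy, which is the exponent suggested by the single-target theory. The right side is the minimax worst-case regret of Shtarkov (1987). Mourtada (2023) determines the order of both for normal families, and expresses $S$ through the intrinsic volumes of $\mathscr X$ when $\mathscr X$ is convex. Section 6 shows that neither is the correct exponent for uniform convergence in probability.

## 2 THE SAMPLE SIZE CUTOFF

The following two assumptions are in force throughout.

**Assumption 1** The function $L$ is Borel measurable and $|L|\le1$.

**Assumption 2** The sequence $\{\xi_i\}$ is adapted to a filtration $\{\mathscr F_i\}$. Given $\mathscr F_{i-1}$, the vector $\xi_i$ has a density $\phi_i$ that is everywhere positive and is jointly measurable in the past and in $\xi$.

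A *sampling rule* chooses $\phi_i$ using $\mathscr X$, $N$, the earlier points, their values under $L$, and auxiliary randomness. Let

$$e_N=\max_{x\in\mathscr X}|\widehat g_N(x)-g(x)|,\qquad \mathscr E_N=\inf_{\text{rules}}\ \sup_{|L|\le1}\ \mathrm E\min\{1,e_N\}.$$

Because of the truncation at one, $\mathscr E_N$ measures convergence in probability. We also consider the approximations

$$\widetilde g_N(x)=\sum_{i=1}^N c_iL(\xi_i)h_x(\xi_i),\qquad c_i\ge0,\tag{4}$$

whose weights $c_i$ do not depend on $x$. These include (2) and the balance heuristic $c_i=1/\sum_j\phi_j(\xi_i)$ of Veach and Guibas (1995). The letter $C$ denotes a universal constant, at least one, whose value may change between occurrences.

**Theorem 1** There is a universal constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and
$$\Delta=C\left(\sqrt{\Lambda\log(1/\varepsilon)}+\log(1/\varepsilon)\right).$$

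(a) If $\log N\ge\Lambda+\Delta$, there is a positive density $\phi$ such that independent sampling from $\phi$ gives $\mathrm E\min\{1,e_N\}\le\varepsilon$ for every $|L|\le1$.

(b) If $\log N\le\Lambda-\Delta$, every sampling rule gives $\mathrm E\min\{1,e_N\}\ge1-\varepsilon$ for $L\equiv1$.

(c) There is an indicator function $L$, depending only on $\mathscr X$ and $\varepsilon$, such that if $\log N\le\Lambda-\Delta$, then $\|\widetilde g_N-g\|_\infty\ge1-\varepsilon$ for all points $\xi_i$ and all weights $c_i\ge0$.

Part (c) is deterministic. It holds even if the points and weights are chosen with full knowledge of $L$.

The proof uses four standard inequalities. Here and below, $Z$ is a standard normal vector in $\mathbb R^d$, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

- **(I1)** If $f$ is $K$-Lipschitz, then $\mathrm Ee^{f(Z)}\le e^{\mathrm Ef(Z)+K^2/2}$, and $\mathrm P(f(Z)>\mathrm Ef(Z)+t)\le e^{-t^2/(2K^2)}$ for $t>0$ (Boucheron et al. 2013, Chapter 5).
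- **(I2)** If $f$ is Lipschitz and $p\ge2$, then $\|f(Z)-\mathrm Ef(Z)\|_p\le C\sqrt p\,\big\||\nabla f(Z)|\big\|_p$ (the Maurey–Pisier inequality; Pisier 1986).
- **(I3)** If the points of a finite set $U$ are at mutual distances at least $\delta$, then $\delta\sqrt{\log\#U}\le C\,\mathrm E\max_{u\in U}\langle u,Z\rangle$ (Sudakov's inequality; Boucheron et al. 2013, Chapter 13).
- **(I4)** Consider $M$ martingales that start at zero, with increments bounded by $b$ and conditional variances bounded by $v$. The expected maximum of their absolute values at time $N$ is at most $C(\sqrt{Nv\log(2M)}+b\log(2M))$. This follows from the inequality of Freedman (1975) and a union bound.

## 3 CONCENTRATION OF THE REGRET

For a probability measure $\nu$ on $\mathscr X$, define

$$h_\nu=\int h_x\,\nu(dx),\qquad \rho_\nu=\log\frac{\bar h}{h_\nu}\ge0,\qquad J(\nu)=\int h_\nu\rho_\nu\,d\xi.$$

We write $\mathrm P_x$ and $\mathrm E_x$ when $\xi$ has density $h_x$, and $\mathrm P_\nu$ when it has density $h_\nu$. The first lemma is the usual saddle point argument of universal coding.

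**Lemma 1** The functional $J$ has a maximizer $\nu_*$, and $J(\nu_*)=\Lambda$. The function $\rho=\rho_{\nu_*}$ satisfies $\mathrm E_x\rho\le\Lambda$ for all $x\in\mathscr X$, with equality for $\nu_*$-almost every $x$.

*Proof.* Since $0\le h_\nu\rho_\nu\le\bar h$, dominated convergence shows that $J$ is weakly continuous. It therefore attains its maximum $J_*$ at some $\nu_*$. Every density $\phi$ satisfies

$$\int h_{\nu_*}\log(\bar h/\phi)\,d\xi=J_*+\mathrm{KL}(h_{\nu_*}\|\phi)\ge J_*,\tag{5}$$

so $\Lambda\ge J_*$.

Fix $x\in\mathscr X$ and $t\in(0,1)$. Let $\nu_t$ be $(1-t)\nu_*$ plus a mass $t$ at $x$. Applying (5) to $\phi=h_{\nu_t}$ gives
$$J_*\ge J(\nu_t)\ge(1-t)J_*+t\,\mathrm E_x\rho_{\nu_t}.$$
Thus $\mathrm E_x\rho_{\nu_t}\le J_*$, and Fatou's lemma gives $\mathrm E_x\rho\le J_*$ as $t\to0$. Taking $\phi=h_{\nu_*}$ in (3) shows that $\Lambda\le J_*$. The last claim follows because the $\nu_*$-average of $\mathrm E_x\rho$ is $J_*$. □

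The main result of this section bounds the fluctuations of $\rho$ in terms of $\Lambda$ alone.

**Theorem 2** For every $x\in\mathscr X$ and $p\ge2$,
$$\mathrm P_x\left(|\rho-\mathrm E_x\rho|>C(\sqrt{p\Lambda}+p)\right)\le e^{-p}.$$

The proof needs some information about the geometry of $\mathscr X$. For any $x\in\mathscr X$, the substitution $\xi=x+Z$ gives

$$S=\mathrm E\exp\max_{u\in\mathscr X-x}\left(\langle u,Z\rangle-\tfrac12|u|^2\right),\qquad \mathrm E\max_{u\in\mathscr X-x}\left(\langle u,Z\rangle-\tfrac12|u|^2\right)\le\Lambda.\tag{6}$$

The identity is the representation of Vitale (1996). The inequality holds because its left side is $J$ evaluated at the point mass at $x$. In particular,

$$\mathrm E\max_{u\in\mathscr X-x,\ |u|\le r}\langle u,Z\rangle\le\Lambda+r^2/2.\tag{7}$$

The next lemma combines a global covering with local widths, following Mourtada (2023).

**Lemma 2** We have $\Lambda\le\log S\le6\Lambda+10$. For $0<\delta\le1$, the set $\mathscr X$ contains a $\delta$-net $\mathscr N$ with $\log(2\#\mathscr N)\le C(1+\Lambda)^2/\delta^2$.

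*Proof.* Taking $\phi=\bar h/S$ in (3) gives $\Lambda\le\log S$.

Let $r^2=8(\Lambda+2)$ and $M=\lfloor4e^\Lambda\rfloor+1$, so that $M\le e^{r^2/8}$. Suppose that $x_1,\dots,x_M\in\mathscr X$ are at mutual distances greater than $r$, and let $\nu$ be uniform on these points. Since $\int\sqrt{h_xh_y}\,d\xi=e^{-|x-y|^2/8}$,
$$\mathrm E_{x_j}\sqrt{h_\nu/h_{x_j}}\le M^{-1/2}\left(1+Me^{-r^2/8}\right)\le2M^{-1/2}.$$
By Jensen's inequality, $\mathrm E_{x_j}\rho_\nu\ge\mathrm E_{x_j}\log(h_{x_j}/h_\nu)\ge\log(M/4)>\Lambda$ for every $j$. Hence $J(\nu)>\Lambda$, which contradicts Lemma 1.

It follows that $\mathscr X$ is a union of at most $4e^\Lambda$ pieces of the form $\{y\in\mathscr X:|y-x|\le r\}$ with $x\in\mathscr X$. Restricted to such a piece, the maximum in (6) is an $r$-Lipschitz function of $Z$ with mean at most $\Lambda$. By (I1), the value of $S$ for the piece is at most $e^{\Lambda+r^2/2}=e^{5\Lambda+8}$. Summing over the pieces gives $\log S\le6\Lambda+10$.

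By (7) and (I3), a maximal $\delta$-separated subset of a piece has log cardinality at most $C(5\Lambda+8)^2/\delta^2$. The union of these subsets is the required net. □

*Proof of Theorem 2.* Define the posterior $\nu_\xi(dy)=h_y(\xi)\nu_*(dy)/h_{\nu_*}(\xi)$, and let $\bar y(\xi)$ be its mean. For $y\in\mathscr X$, the gradient of $\log(h_y/h_{\nu_*})$ is $y-\bar y(\xi)$, whose norm is at most the diameter of $\mathscr X$. The function $\rho$ is the maximum of these functions over $y$, so it is Lipschitz. Wherever it is differentiable,
$$\nabla\rho(\xi)=\widehat y(\xi)-\bar y(\xi),$$
where $\widehat y(\xi)$ is any maximizer of $h_y(\xi)$ over $\mathscr X$. We bound the distance from each of these two estimators to $x$, using square roots of likelihood ratios in the manner of Barron and Cover (1991).

Write $\xi=x+Z$ and define
$$T=\max_{y\in\mathscr X}\left\{\frac12\log\frac{h_y(\xi)}{h_x(\xi)}+\frac{|y-x|^2}8\right\}=\max_{u\in\mathscr X-x}\left\{\frac{\langle u,Z\rangle}2-\frac{|u|^2}8\right\}\ge0.$$
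Let $Z'$ be an independent copy of $Z$. Then $W=(Z+\sqrt3Z')/2$ is standard normal, and
$$\mathrm E\left[e^{\langle u,W\rangle-|u|^2/2}\,\middle|\,Z\right]=e^{\langle u,Z\rangle/2-|u|^2/8}.$$
Together with (6), this yields $\mathrm Ee^T\le S$. Thus $\mathrm P(T>\log S+t)\le e^{-t}$, and by Lemma 2,
$$\|T\|_p\le\log S+p\le C(\Lambda+p).$$

By the definition of $T$, every $y\in\mathscr X$ satisfies
$$|y-x|^2\le8T+4\log\frac{h_x(\xi)}{h_y(\xi)}.$$
Taking $y=\widehat y$ gives $|\widehat y-x|^2\le8T$. Integrating instead against $\nu_\xi$, and applying Jensen's inequality on both sides, gives
$$|\bar y-x|^2\le8T+4\log\frac{h_x(\xi)}{h_{\nu_*}(\xi)}\le8T+4\rho.$$
Consequently $|\nabla\rho|^2\le32T+8\rho$ almost everywhere.

Let $q=\|\rho-\mathrm E_x\rho\|_p$, which is finite because $\rho$ is Lipschitz. Lemma 1 gives $\|\rho\|_p\le\Lambda+q$. By (I2),
$$q^2\le Cp\,\|32T+8\rho\|_p\le Cp(\Lambda+p+q).$$
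Hence $q\le C(\sqrt{p\Lambda}+p)$, and Markov's inequality for the $p$th moment completes the proof. □

## 4 LOWER AND UPPER BOUNDS

The lower bound splits the space at a level of a log likelihood ratio, as in Han and Verdú (1993) and Chatterjee and Diaconis (2018). Here the numerator of the ratio is the envelope $\bar h$.

**Proposition 1** Let $\nu$ be a probability measure on $\mathscr X$, let $t\in\mathbb R$, and set $A=\{\rho_\nu\ge t\}$ and $\beta=\mathrm P_\nu(A)-2Ne^{-t}$.

(a) For $L=1_A$, every approximation (4) satisfies $\|\widetilde g_N-g\|_\infty\ge\beta$.

(b) For $L\equiv1$, every sampling rule satisfies $\mathrm E\min\{1,e_N\}\ge\beta$.

*Proof.* (a) If $\max\widetilde g_N>2$, the error exceeds one. Otherwise, since all terms are nonnegative, $c_i\bar h(\xi_i)\le2$ whenever $\xi_i\in A$. On $A$ we have $h_\nu\le e^{-t}\bar h$, so
$$\int\widetilde g_N\,d\nu=\sum_{i:\,\xi_i\in A}c_ih_\nu(\xi_i)\le2Ne^{-t}.$$
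The claim follows because $\int g\,d\nu=\mathrm P_\nu(A)$.

(b) Let $V=N^{-1}\sum_i1_{A^c}(\xi_i)h_\nu(\xi_i)/\phi_i(\xi_i)$, so that $\mathrm EV=\mathrm P_\nu(A^c)$. If $\max\widehat g_N\le2$, the same argument gives $\int\widehat g_N\,d\nu\le2Ne^{-t}+V$. Otherwise $e_N>1$. In both cases $\min\{1,e_N\}\ge1-2Ne^{-t}-V$, and we take expectations. □

The upper bound also applies to every sampling rule. For $\tau>0$, let $B_i=\{\xi:\bar h(\xi)\le\tau\phi_i(\xi)\}$ and define
$$\widehat g_N^\tau(x)=\frac1N\sum_{i=1}^N1_{B_i}(\xi_i)L(\xi_i)\frac{h_x(\xi_i)}{\phi_i(\xi_i)},\qquad g_N^\tau(x)=\frac1N\sum_{i=1}^N\int_{B_i}Lh_x\,d\xi.$$
To obtain the correct exponent, we need a sample size that is linear in $\tau$ and does not involve $d$.

**Theorem 3** Let $\delta=(\tau(1+\Lambda)^2/N)^{1/4}$. If $\delta\le1$, then $\mathrm E\|\widehat g_N^\tau-g_N^\tau\|_\infty\le C\delta$. For every value of $\delta$,

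$$\mathrm E\min\{1,e_N\}\le C\delta+\sum_{i=1}^N\mathrm P(\xi_i\notin B_i)+\frac1N\sum_{i=1}^N\mathrm E\max_{x\in\mathscr X}\mathrm P_x(B_i^c).\tag{8}$$

We first bound the oscillation of a product of likelihoods. For $y\in\mathscr X$, let $\mathscr X_y=\{x\in\mathscr X:|x-y|\le\delta\}$.

**Lemma 3** If $0<\delta\le1$ and $m\ge(1+\Lambda)^2/\delta^2$ is an integer, then
$$\int\max_{x\in\mathscr X_y}\prod_{j=1}^m|h_x(\zeta_j)-h_y(\zeta_j)|\,d\zeta_1\cdots d\zeta_m\le(2e^2\delta)^m.$$

*Proof.* Let $U=\mathscr X_y-y$, and let $Z_1,\dots,Z_m$ be independent copies of $Z$. The integral equals
$$\mathrm E\max_{u\in U}\prod_{j=1}^m\left|e^{\langle u,Z_j\rangle-|u|^2/2}-1\right|.$$
Convexity gives $|e^s-1|\le e^{|s|}-1\le\delta e^{|s|/\delta}$. Since $|u|^2/\delta\le1$, the product is at most
$$\delta^me^{m/2}\sum_{\sigma\in\{-1,1\}^m}\exp\Big(\delta^{-1}\Big\langle u,\sum_j\sigma_jZ_j\Big\rangle\Big).$$
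Each signed sum has the distribution of $\sqrt m\,Z$. The function $z\mapsto\max_{u\in U}\langle u,z\rangle$ is $\delta$-Lipschitz, and its mean is at most $1+\Lambda$ by (7). By (I1), the expected maximum over $u$ of each of the $2^m$ exponentials is at most
$$\exp\left(\sqrt m(1+\Lambda)/\delta+m/2\right)\le e^{3m/2}.$$
Summing over $\sigma$ proves the claim. □

*Proof of Theorem 3.* Suppose that $\delta\le1$, and let $\mathscr N$ be the net of Lemma 2. Choose an integer $m$ with
$$\max\left\{\log(2\#\mathscr N),\ (1+\Lambda)^2/\delta^2\right\}\le m\le C(1+\Lambda)^2/\delta^2.$$
Then $m\tau/N\le C\delta^2$.

For fixed $y$, the quantity $N(\widehat g_N^\tau(y)-g_N^\tau(y))$ is a sum of martingale differences that are bounded by $2\tau$ and have conditional variances at most $\tau$. By (I4),
$$\mathrm E\max_{y\in\mathscr N}|\widehat g_N^\tau(y)-g_N^\tau(y)|\le C\delta.$$
For $x\in\mathscr X_y$, Pinsker's inequality gives
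$$|g_N^\tau(x)-g_N^\tau(y)|\le\int|h_x-h_y|\,d\xi\le|x-y|\le\delta.$$
It remains to show that $\mathrm EO\le C\delta N$, where
$$O=\max_{y\in\mathscr N}\max_{x\in\mathscr X_y}\sum_{i=1}^Na_i(x,y),\qquad a_i(x,y)=1_{B_i}(\xi_i)\frac{|h_x(\xi_i)-h_y(\xi_i)|}{\phi_i(\xi_i)}\in[0,\tau].$$

We use sums over distinct indices, a device from Schmidt et al. (1995). For any numbers $a_i\in[0,\tau]$,

$$\Big(\sum_ia_i-m\tau\Big)_+^m\le\sum_{i_1,\dots,i_m\text{ distinct}}a_{i_1}\cdots a_{i_m}.\tag{9}$$

To see this, sum over one index at a time. Each of these sums omits fewer than $m$ of the numbers.

Next, let $\Psi\ge0$ be a deterministic measurable function and let $i_1,\dots,i_m$ be distinct. Conditioning successively, beginning with the largest index, gives

$$\mathrm E\frac{\Psi(\xi_{i_1},\dots,\xi_{i_m})}{\phi_{i_1}(\xi_{i_1})\cdots\phi_{i_m}(\xi_{i_m})}=\int\Psi\,d\zeta_1\cdots d\zeta_m.\tag{10}$$

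The right side does not depend on the sampling rule. Apply (9), move the maximum over $x$ inside the sum, drop the indicators, and bound the maximum over $y$ by a sum. Then (10) and Lemma 3 give
$$\mathrm E(O-m\tau)_+^m\le\#\mathscr N\cdot N^m(2e^2\delta)^m\le(2e^3\delta N)^m.$$
Hence $\mathrm EO\le m\tau+2e^3\delta N\le C\delta N$, which proves the first claim.

Inequality (8) is trivial if $\delta>1$. Otherwise it follows from the first claim, because $\widehat g_N=\widehat g_N^\tau$ when every $\xi_i$ lies in $B_i$, and $|g(x)-g_N^\tau(x)|\le N^{-1}\sum_i\mathrm P_x(B_i^c)$. □

The density that attains the threshold follows the envelope on a suitable set and almost never leaves that set.

**Corollary 1** Let $B$ be a Borel set with $0<\int_B\bar h\,d\xi\le K$, and let $0<\gamma\le1/2$. Independent sampling from
$$\phi=(1-\gamma)\frac{\bar h1_B}{\int_B\bar h\,d\xi}+\gamma\frac{\bar h}S$$
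gives, for every $|L|\le1$,
$$\mathrm E\min\{1,e_N\}\le C\left(\frac{K(1+\Lambda)^2}N\right)^{1/4}+N\gamma+\max_{x\in\mathscr X}\mathrm P_x(B^c).$$

*Proof.* Take $\tau=2K$ in (8). Then $B\subseteq B_i$, and $\mathrm P(\xi_i\notin B)\le\gamma$. □

*Proof of Theorem 1.* Let $p=\log(4/\varepsilon)$, so that $2\le p\le3\log(1/\varepsilon)$. Let $s=C(\sqrt{p\Lambda}+p)$ be the deviation in Theorem 2. By that theorem and Lemma 1,
$$\mathrm P_{\nu_*}(\rho\ge\Lambda-s)\ge1-\varepsilon/4,\qquad\max_{x\in\mathscr X}\mathrm P_x(\rho>\Lambda+s)\le\varepsilon/4.$$

For (b) and (c), apply Proposition 1 with $\nu=\nu_*$ and $t=\Lambda-s$. If $\Delta\ge s+p$, then $2Ne^{-t}\le\varepsilon/2$, so $\beta\ge1-\varepsilon$.

For (a), let $B=\{\rho\le\Lambda+s\}$. Then $\int_B\bar h\,d\xi=\int_Be^\rho h_{\nu_*}\,d\xi\le e^{\Lambda+s}$. Corollary 1 with $\gamma=\varepsilon/(4N)$ gives
$$\mathrm E\min\{1,e_N\}\le C\left((1+\Lambda)^2e^{s-\Delta}\right)^{1/4}+\varepsilon/2.$$
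This is at most $\varepsilon$ if $\Delta\ge s+2\log(1+\Lambda)+4\log(2C/\varepsilon)$. Since $\log(1+\Lambda)\le\sqrt\Lambda$, both requirements on $\Delta$ hold when the constant in the theorem is large enough. □

## 5 FINER BOUNDS AND CONVERGENCE IN MEAN

Within the window of Theorem 1, the sample size can be located up to a factor polynomial in $\Lambda$, if a fixed slack in the accuracy is allowed. For $0<\varepsilon<1$, define
$$S_\varepsilon=\inf\left\{\int a\bar h\,d\xi:\ 0\le a\le1,\ \int ah_x\,d\xi\ge1-\varepsilon\text{ for all }x\in\mathscr X\right\},$$
where $a$ ranges over Borel functions. This is a smoothed version of $S$, analogous to the smooth max-information of Berta et al. (2011). Note that $S_\varepsilon\ge1-\varepsilon>0$.

**Theorem 4** Let $0<\varepsilon,\eta<1$. If $\mathscr E_N<\varepsilon$, then $N\ge S_\varepsilon/2$. If $N\ge C\eta^{-4}(1+\Lambda)^2S_\varepsilon$, then $\mathscr E_N\le\varepsilon+\eta$.

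*Proof.* For the first claim, take $L\equiv1$ and a rule with $\mathrm E\min\{1,e_N\}\le\varepsilon$. Let $\tau=2N$, and for each fixed $\xi$ let $a(\xi)=N^{-1}\sum_i\mathrm P(\xi\in B_i)$. Since $\bar h1_{B_i}\le2N\phi_i$, we have $\int a\bar h\,d\xi\le2N$.

If $e_N\le1$, then $\max\widehat g_N\le2$, so every $\xi_i$ lies in $B_i$ and $\widehat g_N^\tau=\widehat g_N$. Since $\widehat g_N^\tau\ge0$, we always have $\widehat g_N^\tau(x)\ge1-\min\{1,e_N\}$. Therefore $\int ah_x\,d\xi=\mathrm E\widehat g_N^\tau(x)\ge1-\varepsilon$ for every $x$, and $S_\varepsilon\le2N$.

For the second claim, choose a feasible $a$ with $\int a\bar h\,d\xi\le2S_\varepsilon$. By Lyapunov's convexity theorem (Dvoretzky et al. 1951), for finitely many integrable functions $f_k$ there is a Borel set $B$ with $\int_Bf_k\,d\xi=\int af_k\,d\xi$ for every $k$. Apply this to $\bar h$ and to the densities $h_y$, where $y$ ranges over a finite $(\eta/2)$-net of $\mathscr X$. Then $0<\int_B\bar h\,d\xi\le2S_\varepsilon$ and $\max_x\mathrm P_x(B^c)\le\varepsilon+\eta/2$. The claim follows from Corollary 1 as $\gamma\to0$. □

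The density in Corollary 1 makes high bumps rare, but they still contribute to the mean of $e_N$. For that criterion the full integral $S$ is needed.

**Theorem 5** For $L\equiv1$, every sampling rule has $\mathrm Ee_N\ge S/N-1$. If $N\ge S(1+\Lambda)^2$, independent sampling from $\bar h/S$ gives $\mathrm Ee_N\le C(S(1+\Lambda)^2/N)^{1/4}$ for every $|L|\le1$.

*Proof.* For $L\equiv1$ we have $\max\widehat g_N\ge\bar h(\xi_1)/(N\phi_1(\xi_1))$. The right side has mean $S/N$ because $\phi_1$ is positive. The second claim is Theorem 3 with $\tau=S$, for which $B_i=\mathbb R^d$. □

## 6 EXAMPLES: TRUST REGIONS AND BOXES

Superscripts denote coordinates, and $\Phi$ is the standard normal distribution function.

### 6.1 A Trust Region

Let $\mathscr X=\{x:|x|\le R\}$, where $R>0$ is fixed and $d\to\infty$. Taking $x=0$ in (6) and $\phi=h_0$ in (3), and using $\mathrm E|Z|\ge\sqrt{d-1}$, we obtain
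$$R\sqrt{d-1}-R^2/2\le\Lambda\le R\sqrt{d+R^2}.$$
Theorem 1 places the cutoff at $\log N=R\sqrt d+O(d^{1/4})$. At any single point of $\mathscr X$, by contrast, sampling from $h_0$ gives variance at most $e^{R^2}/N$ in every dimension.

In the optimization example of Feng et al. (2018), the sampling densities are normal with adaptively chosen means. On the ball, all such rules have the optimal threshold to first order. Below it, minimizing the SAA can give no improvement over the center. This is a quantitative instance of what Swaminathan and Joachims (2015) call propensity overfitting.

**Proposition 2** Let $\phi_i=h_{\mu_i}$, where $\mu_i\in\mathscr X$ is $\mathscr F_{i-1}$-measurable. Let $\widehat x_N$ minimize $\widehat g_N$ over $\mathscr X$, and fix $0<\eta<1$. The following limits hold in probability as $d\to\infty$.

(a) If $\log N\ge(1+\eta)R\sqrt d$, then $e_N\to0$ and $g(\widehat x_N)-\min g\to0$.

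(b) If $\log N\le(1-\eta)R\sqrt d$ and $L(\xi)=-\frac12-\frac12 1\{\xi^{(1)}>0\}$, then $\min\widehat g_N\to-\infty$ and $g(\widehat x_N)\to g(0)=-3/4$, whereas $\min g=-(1+\Phi(R))/2$.

*Proof.* (a) Use (8) with $\tau=N/d^2$, so that $\delta\to0$. For $x,\mu\in\mathscr X$,
$$\log\frac{\bar h(x+Z)}{h_\mu(x+Z)}\le R|Z|-\langle\mu,Z\rangle+3R^2.$$
The right side is $2R$-Lipschitz in $Z$ and has mean at most $R\sqrt d+3R^2$. For large $d$, the level $\log\tau$ exceeds this mean by at least $(\eta/4)\log N$. By (I1),
$$\max_x\mathrm P_x(B_i^c)\le\exp\left(-\frac{\eta^2(\log N)^2}{128R^2}\right)=o(1/N).$$
The same bound holds for $\mathrm P(\xi_i\notin B_i)$, because $\mu_i\in\mathscr X$. Thus $e_N\to0$. Finally, $g(\widehat x_N)-\min g\le2e_N$.

(b) The vectors $Z_i=\xi_i-\mu_i$ are independent and standard normal. Let $v_i=Z_i/|Z_i|$. With probability tending to one, all of the quantities
$$\big||Z_i|-\sqrt d\big|,\qquad|\langle\mu_i,Z_i\rangle|,\qquad|Z_i^{(1)}|,\qquad|\langle Z_i,v_j\rangle|\quad(i\ne j)$$
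are at most $d^{1/3}$. Indeed, each exceeds this level with probability at most $2e^{-cd^{2/3}}$, where $c>0$ depends only on $R$, and there are $e^{O(\sqrt d)}$ of them.

On this event, $v_i^{(1)}=o(1)$, $\langle v_i,v_j\rangle=o(1)$ for $i\ne j$, and
$$-N\widehat g_N(x)=\sum_{i=1}^N\exp\left(\sqrt d\,(\langle x,v_i\rangle+o(1))\right).$$
The error terms are uniform in $i$, $j$ and $x$. Comparison with $x=Rv_1$ shows that the sum at $\widehat x_N$ is at least $\exp(\sqrt d(R-o(1)))$. In particular, $\min\widehat g_N\to-\infty$.

The terms with $\langle\widehat x_N,v_i\rangle\le\eta R/2$ contribute at most $\exp(\sqrt d(R-\eta R/2+o(1)))$, which is a vanishing fraction of the sum. Let $k$ be the number of remaining terms. Adding their vectors $v_i$ gives $k\eta/2\le\sqrt{k+o(1)k^2}$, so $k\le8/\eta^2$ for large $d$. One of these terms must therefore have $\langle\widehat x_N,v_i\rangle\ge R-o(1)$. Then $|\widehat x_N-Rv_i|=o(1)$, and so $\widehat x_N^{(1)}=o(1)$. The claim follows from $g(x)=-(1+\Phi(x^{(1)}))/2$. □

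### 6.2 A Box

For $\mathscr X=[-\frac12,\frac12]^d$ we can find the whole profile of the transition. For $z\in\mathbb R$, define
$$\psi(z)=\frac{z^2}2-\frac12\left(|z|-\frac12\right)_+^2+\frac18-\log\cosh\frac z2.$$
This function is even, bounded and nonconstant. Let $\lambda$ and $v>0$ be the mean and variance of $\psi(\frac12+Z^{(1)})$.

**Proposition 3** For this box, $\Lambda=\lambda d$ and $\log S=d\log(1+(2\pi)^{-1/2})>\lambda d$. If $\log N=\lambda d+s\sqrt{vd}+o(\sqrt d)$ for a fixed $s\in\mathbb R$, then
$$\lim_{d\to\infty}\mathscr E_N=1-\Phi(s).$$

*Proof.* Let $\nu$ be uniform on the vertices of the box. Both $\bar h$ and $h_\nu$ are products over coordinates, and $\rho_\nu(\xi)=\sum_j\psi(\xi^{(j)})$.

Let $f(z)=\mathrm E\psi(z+Z^{(1)})$. The derivative of $\psi$ is Lipschitz, and $\psi''\ge1_{[-1/2,1/2]}-\frac14$ almost everywhere. Hence, for $|z|\le\frac12$,
$$f''(z)\ge\Phi(1)-\tfrac12-\tfrac14>0.$$
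Thus $f$ is even and strictly convex on $[-\frac12,\frac12]$. It follows that $f(z)\le\lambda-c(\frac12-|z|)$ there, for some $c>0$. In particular, $\max_x\mathrm E_x\rho_\nu=\lambda d=J(\nu)$, so (3) and Lemma 1 give $\Lambda=\lambda d$.

The value of $S$ follows by direct integration. The difference $\log S-\Lambda$ equals $\mathrm{KL}(h_\nu\|\bar h/S)$, which is positive because $\psi$ is nonconstant.

Under $\mathrm P_\nu$, the summands of $\rho_\nu$ are independent and identically distributed, with mean $\lambda$ and variance $v$. Proposition 1 with $t=\log N+\log d$ and the central limit theorem give $\liminf\mathscr E_N\ge1-\Phi(s)$.

For the reverse inequality, let $t=\log N-3\log d$. Corollary 1 with $B=\{\rho_\nu\le t\}$, $K=e^t$ and $\gamma\to0$ gives
$$\mathscr E_N\le\max_{x\in\mathscr X}\mathrm P_x(\rho_\nu>t)+o(1).$$
Take a maximizing $x$ in each dimension, and let $D=\sum_j(\frac12-|x^{(j)}|)$. Under $\mathrm P_x$, the variable $\rho_\nu$ is a sum of independent, uniformly bounded terms, with mean at most $\lambda d-cD$. Its variance is $vd+O(D)$, because the variance of $\psi(z+Z^{(1)})$ is a smooth even function of $z$.

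Along dimensions with $D\ge d^{3/4}$, Chebyshev's inequality gives $\mathrm P_x(\rho_\nu>t)\to0$. Along the others the variance is $(1+o(1))vd$, and the Lindeberg central limit theorem gives $\limsup\mathrm P_x(\rho_\nu>t)\le1-\Phi(s)$. □

The order $\sqrt\Lambda$ of the window in Theorem 1 therefore cannot be reduced.

The box also separates three notions of accuracy. For a centered normal density $\phi$ with covariance $\frac54I$, we have $\max_x\mathrm{KL}(h_x\|\phi)=\frac d2\log\frac54<0.112\,d$, and the log likelihood ratios have variance $O(d)$. By Theorem 1.1 of Chatterjee and Diaconis (2018), $e^{0.112d}$ samples suffice asymptotically at any single point. Uniform accuracy in probability has exponent $\lambda\approx0.324$ per dimension, where the decimal value comes from numerical integration. By Theorem 5, uniform accuracy in mean has the strictly larger exponent $\log(1+(2\pi)^{-1/2})\approx0.336$.

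## 7 CONCLUSION

For bounded outputs and normal targets with a fixed covariance, the minimax expected regret determines the worst-case sample size at which the likelihood ratio SAA becomes uniformly accurate. The result holds for every compact set of means, with universal constants. Neither adaptive sampling nor the balance heuristic lowers the threshold.

The lower bounds concern estimators of the form (4). They do not cover signed weights, or weights that depend on $x$ through clipping or self-normalization. The upper bounds count evaluations of $L$ and do not address the cost of drawing from the density in Corollary 1. We leave open which other exponential families have a dimension-free cutoff.
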